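\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem,float}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\eopt}{\varepsilon_{\mathrm{opt}}}
\newcommand{\spn}[1]{\|#1\|_{\mathrm{span}}}
\newcommand{\hP}{\widehat P}
\newcommand{\hG}{\widehat G}
\newcommand{\hV}{\widehat V}
\newcommand{\LCB}{\operatorname{LCB}}

\title{Robust Average-Reward Markov Decision Processes:\\
A Short Proof of Minimax Optimality\\ via an Exponential Change of Variable}
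\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributionally robust Markov decision process judges a policy by its worst
performance over a set of transition kernels. Yang, Chen and Chi (2026) found the
number of generative-model samples needed to learn an $\eps$-optimal policy for the
robust average reward under rectangular total-variation uncertainty of radius at most
$\sigma$. With $S$ states, $A$ actions, and nominal and robust optimal bias spans
$H_0$ and $H_\sigma$, this number is, up to logarithmic factors,
\[
\frac{SA}{\eps^2}\cdot
\begin{cases}
\min\{H_0,H_\sigma\}, & \eps\gtrsim\sigma H_0,\\
\min\{H_0,H_\sigma\}+\sigma H_\sigma^2, & \eps\lesssim\sigma H_0.
\end{cases}
\]
We give a short, self-contained proof of this theorem, including attainment of the
rate without knowledge of the spans. The upper bounds need no variance analysis.
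An exponential change of variable carries a Bellman inequality from the true model to
the empirical one, or back, one state-action pair at a time. The only concentration
tool is Markov's inequality. The lower bound follows from one two-state example.
\end{abstract}

\section{Introduction}

In reinforcement learning for tasks that never terminate, a policy is naturally scored
by its long-run reward per step. If the policy is trained in a simulator and deployed
elsewhere, this score should also survive small changes in the dynamics. Robust
average-reward Markov decision processes (AMDPs) express both requirements. The learner
draws $N$ samples per state-action pair from a nominal kernel $P^0$, and its policy is
evaluated under the least favorable kernel near $P^0$.

\citet{yang2026} determined the statistical cost of this problem for total-variation
(TV) uncertainty. Up to logarithmic factors, the minimax sample complexity is
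\begin{equation}\label{eq:rate}
NSA\asymp\frac{SA}{\eps^2}\cdot
\begin{cases}
\min\{H_0,H_\sigma\}, & \eps\gtrsim\sigma H_0,\\
\min\{H_0,H_\sigma\}+\sigma H_\sigma^2, & \eps\lesssim\sigma H_0,
\end{cases}
\end{equation}
and it is attained by solving discounted problems in the empirical model.

Their proof takes about thirty lemmas. It bounds one-step errors by Bernstein's
inequality and sums the resulting standard deviations along trajectories. Robustness
makes this laborious, because the worst-case kernel depends on both the value function
and the model. Variances must be moved between several kernels, and their bounds
contain the errors and the random spans that one is trying to control. This raises a
question:
\begin{center}
\emph{Can the rate \eqref{eq:rate} be proved without tracking variances or worst-case kernels?}
\end{center}

\subsection{Our contributions}

We show that it can. Table~\ref{tab:compare} compares the two proofs.

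\paragraph*{A transfer lemma for Bellman inequalities.}
Let $\psi(x)=K(e^{x/K}-1)$ with $K$ large. Of a distribution and its empirical version,
call either one $p$ and the other $p'$. For a fixed function $f\le K$, Markov's
inequality gives
\[
pf\le p'\psi(f)+\widetilde O(K/N).
\]
We leave $\psi$ unexpanded and apply it to the value function $v$. The expected one-step
increment of $\psi(v)$ in one model is then at least that of $v$ in the other, up to a
factor close to one and an additive $\widetilde O(K/N)$. So a Bellman inequality in
either model yields one in the other (Lemma~\ref{lem:transfer}).

\paragraph*{Span-informed and span-agnostic upper bounds.}
Applying this lemma in each direction proves both upper bounds at once.
Theorem~\ref{thm:informed} is the guarantee of \citet[Theorem~2]{yang2026} for their
span-informed algorithm, which we leave unchanged. Theorem~\ref{thm:agnostic} gives the
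span-agnostic guarantee of their Theorem~3, with the same inputs and the same kind of
plug-in candidates. Here we use a simpler rule to choose among the candidates, and we do
not analyze their original rule.

\paragraph*{Minimax sample complexity lower bound.}
Theorem~\ref{thm:lower} recovers their Theorem~1 on its whole parameter range, and
weakens its requirement $S\ge5$, $A\ge3$ to $S,A\ge2$.

\begin{table}[t]
\caption{Ingredients of the two proofs of \eqref{eq:rate}.}\label{tab:compare}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
Task & \citet{yang2026} & This paper\\
\midrule
Concentration & Bernstein and standard-deviation bounds, with leave-one-out
& Markov's inequality, with leave-one-out\\
Error propagation & Two eight-term decompositions, resolvent-variance bounds, self-bounding inequalities
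& One pointwise lemma\\
Empirical spans & Localization over a grid of radii & Comparison at one extremal state\\
Unknown spans & Two batches, anchor calibration, three penalties & One batch, one penalty\\
Lower bound & Five states, three parameter settings & Two states, two parameter settings\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Related work}

\paragraph*{Robust average-reward MDPs.}
The theorem proved here is due to \citet{yang2026}, and we keep three of their ideas.
The first is to subtract a nominal Bellman supersolution, their \emph{anchor}, from the
robust value function. The second is to let nominal and robust candidates compete through
lower-confidence bounds. The third is the mechanism of their hard instance, in which the
adversary removes mass $\sigma$ from a transition while the sampling noise of that mass
remains; the scaling of its rewards is also theirs. \citet{chen2025} and \citet{lu2026}
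study robust AMDPs under other structural assumptions. We know of no other proof
of~\eqref{eq:rate}.

\paragraph*{The plug-in approach.}
The Bernstein and total-variance analysis of this approach goes back to \citet{azar2013}.
It was extended to robust discounted MDPs by \citet{shi2023} and to span-based
average-reward bounds by \citet{zurek2024}. Our leave-one-out step is the absorbing-state
argument of \citet{agarwal2020}. Choosing the horizon by a confidence bound is due to
\citet{zurek2025}. For nominal MDPs, \citet{zurek2026} recently simplified the error
decomposition and obtained sharp logarithmic factors. Their argument starts from two
Bernstein-type inequalities, one in each model.

\paragraph*{Nonlinear functions of the value.}
The closest device to ours that we know is in \citet{chen2026}. To certify a policy in a
nominal model-free algorithm, they subtract from the value estimate an explicit nonlinear
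function of it, chosen to absorb the Bernstein errors step by step. Exponential test
functions are classical in drift analysis \citep{hajek1982}, and the moment bound behind
Lemma~\ref{lem:conc} is standard; see \citet{catoni2012} for a similar use of a
logarithmic transform. The dual formula in Lemma~\ref{lem:basic}(b) is also known
\citep{iyengar2005,shi2023}. We write it in the form of \citet{rockafellar2000}, and treat
robustness as a penalty on the nominal update, as do \citet{derman2021}.

\subsection{Paper organization and notation}

Section~\ref{sec:setup} defines the problem. Sections~\ref{sec:lower}
and~\ref{sec:upper} state the lower and upper bounds, and Section~\ref{sec:discussion}
concludes. The appendices contain all proofs. Beyond elementary probability, they use only
Pinsker's inequality and the discounted Bellman equations \eqref{eq:discounted}.

\paragraph*{Notation.}
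We write $\spn v=\max v-\min v$, $[x]_+=\max\{x,0\}$ and $[x]_-=[-x]_+$. Distributions
are row vectors, so $pv$ is an expectation, and
$\|p-q\|_{\mathrm{TV}}=\frac12\|p-q\|_1$. Inequalities and scalar functions act
entrywise, and scalars are identified with constant vectors. For a policy $\pi$ and a
function $F$ of $(s,a)$, let $(\pi F)(s)=\sum_a\pi(a\mid s)F(s,a)$.

\section{Problem formulation}\label{sec:setup}

\subsection{Robust average-reward MDPs}

The model is that of \citet{yang2026}. It has a set $\cS$ of $S$ states, a set $\cA$ of
$A$ actions, rewards $r(s,a)\in[0,1]$, a nominal kernel $P^0$, and radii
$\sigma_{s,a}\in[0,\sigma]$. For a kernel $P$, let $\cU_{s,a}(P)$ be the set of
distributions $q$ on $\cS$ with $\|q-P_{s,a}\|_{\mathrm{TV}}\le\sigma_{s,a}$, and let
$\cU(P)=\prod_{s,a}\cU_{s,a}(P)$. Policies are stationary and may be randomized. Define
\[
\rho_P^\pi=\lim_{T\to\infty}\frac1T\,\mathbb E_P^\pi\sum_{t<T}r(s_t,a_t),\qquad
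\rho^{\pi,\sigma}=\inf_{P\in\cU(P^0)}\rho_P^\pi,\qquad
\rho_0=\sup_\pi\rho_{P^0}^\pi,\qquad
\rho_\sigma=\sup_\pi\rho^{\pi,\sigma}.
\]

\paragraph*{Sampling model and the goal.}
The learner knows everything except $P^0$. It receives $N$ samples from each row
$P^0_{s,a}$, all independent, and $\hP$ denotes the empirical kernel. It must output a
policy $\widehat\pi$ with $\rho_\sigma-\rho^{\widehat\pi,\sigma}\le\eps$.

\subsection{Assumptions and key parameters}

The following standing assumption makes these average rewards independent of the initial
state.

\begin{assumption}[Unichain]\label{ass:unichain}
Each policy induces a single recurrent class under each kernel in $\cU(P^0)$.
\end{assumption}

\paragraph*{Bellman residuals.}
For a kernel $P$ and $v\in\mathbb R^{\cS}$, define the \emph{drift} and the
\emph{robustness penalty}
\[
d_Pv(s,a)=P_{s,a}v-v(s),\qquad
D_Pv(s,a)=\max_{q\in\cU_{s,a}(P)}(P_{s,a}-q)v.
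\]
The nominal and robust Bellman residuals are
\[
G_P^0v=r+d_Pv,\qquad G_P^\sigma v=r+d_Pv-D_Pv.
\]
We call the superscript $\tau\in\{0,\sigma\}$ the \emph{type}, and abbreviate
$\hG^\tau=G_{\hP}^\tau$. Since
$G_P^\sigma v(s,a)=r(s,a)+\min_{q\in\cU_{s,a}(P)}q(v-v(s))$, each residual at $(s,a)$ is
a nondecreasing function of the vector $v-v(s)$.

\paragraph*{Optimal bias spans.}
The average-reward Bellman equation of type $\tau$ reads
\begin{equation}\label{eq:bellman}
\max_aG_{P^0}^\tau h(s,a)=\rho_\tau\qquad\text{for all }s.
\end{equation}
Let $H_\tau=\max\{1,\inf_h\spn h\}$, with the infimum over solutions of
\eqref{eq:bellman}. The solutions with $\min h=0$ form a closed set, so a finite infimum
is attained by some $h_\tau$. We need no existence theorem: $h_\tau$ is used only when
the sample-size hypothesis forces $H_\tau<\infty$, and otherwise we set $h_\tau=0$.

\subsection{High- and low-tolerance regimes}

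Robustness lowers the optimal average reward by at most $\sigma H_0$
(Lemma~\ref{lem:basic}(d)). The regimes in \eqref{eq:rate} differ in whether the
tolerance $\eps$ covers this loss. We describe both by
\begin{equation}\label{eq:B}
B=\begin{cases}
\min\{H_0,H_\sigma\}, & 7\sigma H_0\le\eps,\\
\min\{H_0,H_\sigma\}+\sigma H_\sigma^2, & 7\sigma H_0>\eps.
\end{cases}
\end{equation}

\section{Minimax sample complexity lower bound}\label{sec:lower}

In this section $H_0$ and $H_\sigma$ are prescribed numbers. Let
$\mathfrak M(H_0,H_\sigma,\sigma)$ be the class of robust AMDPs with $S$ states, $A$
actions and radii at most $\sigma$ that satisfy Assumption~\ref{ass:unichain},
$\spn{h_0}\le H_0$ and $\spn{h_\sigma}\le H_\sigma$.

\begin{theorem}\label{thm:lower}
Let $\eps\in(0,0.01]$, $S,A\ge2$, $\min\{H_0,H_\sigma\}\ge4$ and $0<\sigma\le1/2$.
Suppose that
\[
\textup{(a)}\quad N\le\frac{\min\{H_0,H_\sigma\}}{450\,\eps^2},
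\qquad\text{or}\qquad
\textup{(b)}\quad \eps\le0.01\sigma H_0\ \text{ and }\
N\le\frac{\min\{H_0,H_\sigma\}+\sigma H_\sigma^2}{450\,\eps^2}.
\]
Then
\[
\inf_{\widehat\pi}\ \sup_{\cM\in\mathfrak M(H_0,H_\sigma,\sigma)}
\mathbb P_{\cM}\{\rho_\sigma-\rho^{\widehat\pi,\sigma}>\eps\}\ge\frac14 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The learner must detect a difference of order
$\eps/H$ between two transition probabilities of order $\eta+1/H$, where $H$ is the robust
span and $\eta$ is the local radius. This takes order $(H+\eta H^2)/\eps^2$ samples.

\section{The plug-in approach for robust AMDPs}\label{sec:upper}

\subsection{Reduction to discounted problems}

Fix a type $\tau$ and a discount factor $\gamma\in(0,1)$. Let $\hV^\pi$ be the discounted
value of $\pi$ under $\hP$ if $\tau=0$, and its worst case over $\cU(\hP)$ if
$\tau=\sigma$. Let $\hV^\star=\sup_\pi\hV^\pi$. In terms of $v=\gamma\hV^\pi$ and
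$v^\star=\gamma\hV^\star$, the discounted Bellman equations
\citep{iyengar2005,nilim2005} are
\begin{equation}\label{eq:discounted}
\hV^\pi=v+\pi\hG^\tau v,\qquad \hV^\star=v^\star+\max_a\hG^\tau v^\star .
\end{equation}
A solver with tolerance $\eopt$ returns any policy $\pi$ with
$\|\hV^\star-\hV^\pi\|_\infty\le\eopt$. We call $(\pi,v)$ the \emph{candidate} of type
$\tau$ and discount $\gamma$. The map $v\mapsto v+\max_a\hG^\tau v$ is monotone and
$v\le v^\star$. Hence every candidate satisfies
\begin{equation}\label{eq:candidate}
\lambda v=\pi\hG^\tau v\le\max_a\hG^\tau v\le\lambda v+\eopt,
\qquad\text{where }\lambda=\frac{1-\gamma}{\gamma}.
\end{equation}

\subsection{The span-informed reduction}

\begin{algorithm}[H]
\caption{Span-informed procedure \citep[Algorithm~1]{yang2026}}\label{alg:informed}
\textbf{Input.} The samples, $\eps$, $H_0$ and $H_\sigma$.
\begin{enumerate}[leftmargin=*,itemsep=0pt,topsep=3pt]
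\item If $H_0<H_\sigma$ and $7\sigma H_0\le\eps$, take $\tau=0$ and
$\gamma=1-\eps/(20H_0)$. In all other cases take $\tau=\sigma$ and
$\gamma=1-\eps/(3H_\sigma)$.
\item Output the policy of the candidate of type $\tau$ and discount $\gamma$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Span-informed upper bound]\label{thm:informed}
There are universal constants $C,c_{\mathrm{opt}}>0$ with the following property. Let
Assumption~\ref{ass:unichain} hold, let $\eps\in(0,1]$ and $\delta\in(0,1)$, and suppose
that
\begin{equation}\label{eq:N}
\eopt\le c_{\mathrm{opt}}\eps,\qquad N\ge\frac{CB\iota}{\eps^2},
\qquad\text{where }\iota=\log\frac{2SAN}{\delta}.
\end{equation}
Then with probability at least $1-\delta$, the output $\widehat\pi$ of
Algorithm~\ref{alg:informed} satisfies $\rho_\sigma-\rho^{\widehat\pi,\sigma}\le\eps$.
\end{theorem}

\subsection{The span-agnostic reduction}

When the spans are unknown, we compute many candidates and keep the one with the best
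lower-confidence bound. Set
\[
\xi=\frac{\eps}{400},\qquad K=\frac{\eps N}{10^4\,\iota}.
\]
For scalars $R,b$ and a vector $w$, called the \emph{anchor}, define the penalty
\begin{equation}\label{eq:E}
E(x)=E_{R,b,w}(x)=\frac6K\Bigl[R(b-x)+b\spn w+\sigma R^2\Bigr]+5\xi .
\end{equation}
Given a candidate $(\pi,v)$ of either type and an anchor $w$, compute
\begin{equation}\label{eq:stats}
\ell=\min_s(\pi\hG^\sigma v)(s),\qquad
b=\max\Bigl\{\max_{s,a}\hG^\sigma v,\ \max_{s,a}\hG^0w\Bigr\},\qquad
R=\max\{\spn v,\spn w\}.
\end{equation}
Let $\LCB(\pi,v,w)=\ell-E(\ell)$ if $R\le K/6$, and $\LCB(\pi,v,w)=-\infty$ otherwise.

\begin{algorithm}[H]
\caption{Span-agnostic procedure}\label{alg:agnostic}
\textbf{Input.} The samples, $\eps$ and $\delta$.
\begin{enumerate}[leftmargin=*,itemsep=0pt,topsep=3pt]
\item Compute the candidates of both types for every $\gamma=1-2^{-k}$ with $k$ an
integer and $2\le2^k\le N$.
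\item Maximize $\LCB(\pi,v,w)$ over these candidates $(\pi,v)$ and over anchors $w$ equal
to $0$ or to the vector of a nominal candidate. Output a maximizing $\pi$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Span-agnostic upper bound]\label{thm:agnostic}
Under the hypotheses of Theorem~\ref{thm:informed}, with probability at least $1-\delta$,
the output $\widehat\pi$ of Algorithm~\ref{alg:agnostic} satisfies
$\rho_\sigma-\rho^{\widehat\pi,\sigma}\le\eps$.
\end{theorem}

\paragraph*{Comparison with the original statements.}
Theorems~2 and~3 of \citet{yang2026} have the logarithmic factors
$\log(H_\sigma SAN/(\eps\delta))$, with $\delta\le1/2$, and $\log(SAN/\delta)$, with
$N\ge16$. Both are at least $\iota/2$. Their Theorem~2 separates the regimes as in
\eqref{eq:B}. Their Theorem~3 does so at $\sigma H_0=c\eps$ for a small constant $c$, and
\eqref{eq:B} permits any $c\le1/7$. Their sample-size conditions therefore imply
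\eqref{eq:N}.

\paragraph*{Analysis overview.}
The change of variable alters the drift of a vector of span $H$ by a \emph{relative} error
$O(H/K)$ and an additive error $O(K\iota/N)$. Along an optimal policy, the drift of a
nominal bias is an average reward minus a one-step reward, so its size is at most one. The
total error $H/K+K\iota/N$ gives the nominal rate $N\asymp H\iota/\eps^2$. The robustness
penalty has size at most $\sigma H$, so the same relative error costs a further
$\sigma H^2/K$. When $H_0<H_\sigma$, we transform $h_0$ and $h_\sigma-h_0$ separately. The
first has span at most $H_0$, and the second has drift at least $-\sigma H_0$ along a
robust optimal policy. This replaces $H_\sigma/K$ by $(H_0+\sigma H_0H_\sigma)/K$.
Appendix~\ref{app:upper} gives the proof.

\section{Discussion}\label{sec:discussion}

Both upper bounds in \eqref{eq:rate} follow from one lemma that moves Bellman inequalities
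between the true and empirical models. The lemma holds at each state-action pair
separately, so it does not matter which trajectory the adversary induces. We have not
optimized constants, and a logarithmic gap remains between the upper and lower bounds. It
would be interesting to know whether the bracketing method of \citet{zurek2026} can replace
the net in Lemma~\ref{lem:conc} and remove $N$ from the logarithm.

\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2020)]{agarwal2020}
A.~Agarwal, S.~Kakade, and L.~F. Yang.
Model-based reinforcement learning with a generative model is minimax optimal.
In \emph{Conference on Learning Theory}, 2020.

\bibitem[Azar et~al.(2013)]{azar2013}
M.~G. Azar, R.~Munos, and H.~J. Kappen.
Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model.
\emph{Machine Learning}, 91:325--349, 2013.

\bibitem[Catoni(2012)]{catoni2012}
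O.~Catoni.
Challenging the empirical mean and empirical variance: a deviation study.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48:1148--1185, 2012.

\bibitem[Chen et~al.(2026)]{chen2026}
Z.~Chen, C.~Lu, and Z.~Zhang.
Optimal model-free sample complexity for time-homogeneous MDPs.
arXiv:2612.20059, 2026.

\bibitem[Chen et~al.(2025)]{chen2025}
Z.~Chen, S.~Wang, and N.~Si.
Sample complexity of distributionally robust average-reward reinforcement learning.
arXiv:2505.10007, 2025.

\bibitem[Derman et~al.(2021)]{derman2021}
E.~Derman, M.~Geist, and S.~Mannor.
Twice regularized MDPs and the equivalence between robustness and regularization.
arXiv:2110.06267, 2021.

\bibitem[Hajek(1982)]{hajek1982}
B.~Hajek.
Hitting-time and occupation-time bounds implied by drift analysis with applications.
\emph{Advances in Applied Probability}, 14:502--525, 1982.

\bibitem[Iyengar(2005)]{iyengar2005}
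G.~N. Iyengar.
Robust dynamic programming.
\emph{Mathematics of Operations Research}, 30:257--280, 2005.

\bibitem[Lu et~al.(2026)]{lu2026}
C.~Lu, Z.~Chen, and N.~Si.
Distributionally robust average-reward reinforcement learning: finite-sample guarantees under weak communication.
arXiv:2609.32727, 2026.

\bibitem[Nilim and El~Ghaoui(2005)]{nilim2005}
A.~Nilim and L.~El~Ghaoui.
Robust control of Markov decision processes with uncertain transition matrices.
\emph{Operations Research}, 53:780--798, 2005.

\bibitem[Rockafellar and Uryasev(2000)]{rockafellar2000}
R.~T. Rockafellar and S.~Uryasev.
Optimization of conditional value-at-risk.
\emph{Journal of Risk}, 2(3):21--41, 2000.

\bibitem[Shi et~al.(2023)]{shi2023}
L.~Shi, G.~Li, Y.~Wei, Y.~Chen, M.~Geist, and Y.~Chi.
The curious price of distributional robustness in reinforcement learning with a generative model.
In \emph{Advances in Neural Information Processing Systems}, 2023.

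\bibitem[Yang et~al.(2026)]{yang2026}
Y.~Yang, Y.~Chen, and Y.~Chi.
Robust average-reward Markov decision processes: minimax-optimal learning via plug-in reductions.
arXiv:2608.06545, 2026.

\bibitem[Zurek and Chen(2024)]{zurek2024}
M.~Zurek and Y.~Chen.
Span-based optimal sample complexity for weakly communicating and general average reward MDPs.
arXiv:2403.11477, 2024.

\bibitem[Zurek and Chen(2025)]{zurek2025}
M.~Zurek and Y.~Chen.
Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL.
arXiv:2502.11238, 2025.

\bibitem[Zurek and Chen(2026)]{zurek2026}
M.~Zurek and Y.~Chen.
Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL.
arXiv:2611.19566, 2026.

\end{thebibliography}

\appendix

\section{Properties of the Bellman residuals}

\begin{lemma}\label{lem:basic}
For every kernel $P$, policy $\pi$, scalar $\ell$ and vectors $v,v'$:
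\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item $0\le D_Pv\le\sigma\spn v$ and $|D_Pv-D_Pv'|\le\sigma\spn{v-v'}$;
\item $D_Pv(s,a)=\min_{x\in\cS}\bigl\{P_{s,a}[v-v(x)]_++\sigma_{s,a}(v(x)-\min v)\bigr\}$;
\item if $\pi G_{P^0}^\sigma v\ge\ell$, then $\rho^{\pi,\sigma}\ge\ell$;
\item $\rho_\sigma\le\rho_0$, and $\rho_\sigma\ge\rho_0-\sigma H_0$ if $H_0<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use $P_{s,a}\in\cU_{s,a}(P)$ and $|(p-q)f|\le\|p-q\|_{\mathrm{TV}}\spn f$.

(b) Write $p=P_{s,a}$ and let $\alpha$ be a value taken by $v$. Since
$v=[v-\alpha]_++\min\{v,\alpha\}$, every $q\in\cU_{s,a}(P)$ has
$(p-q)v\le p[v-\alpha]_++\sigma_{s,a}(\alpha-\min v)$. For equality, take the smallest
value $\alpha$ of $v$ with $p(v>\alpha)\le\sigma_{s,a}$. Form $q$ by moving all the mass
of $\{v>\alpha\}$ to a minimizer of $v$. If $\alpha>\min v$, then
$p(v\ge\alpha)>\sigma_{s,a}$, and we also move mass $\sigma_{s,a}-p(v>\alpha)$ there from
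$\{v=\alpha\}$.

(c) Under $\pi$ and any kernel in $\cU(P^0)$, we have
$\mathbb E[r(s_t,a_t)+v(s_{t+1})-v(s_t)]\ge\ell$. Average over $t<T$ and let $T\to\infty$.

(d) The first bound holds because $P^0\in\cU(P^0)$. By (a), a policy attaining the maximum
in \eqref{eq:bellman} for $h_0$ has $\pi G_{P^0}^\sigma h_0\ge\rho_0-\sigma H_0$. Apply (c).
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

\subsection{Instance template}

Take parameters $H\ge4$, $\eta\in[0,1/2]$ and $\bar r\in[100\eps,1]$, and put
\[
p=\frac{\bar r}{2H}\le\frac18,\qquad \theta=\frac{5\eps}{H}\le\frac p{10}.
\]
For $\phi\in\{1,2\}$, define $\cM_\phi$ as follows.
\begin{itemize}[itemsep=0pt]
\item State $1$ has reward $0$ and radius $\eta$. Action $a$ leads to state $2$ with
probability $\eta+p+\theta\mathbf 1\{a=\phi\}$, and otherwise stays at state $1$.
\item All other states have reward $\bar r$ and radius $0$. Every action leads to state $1$
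with probability $p$, and otherwise to state $2$.
\end{itemize}
State $1$ is reachable from every state under every policy and admissible kernel, so
Assumption~\ref{ass:unichain} holds.

The process $\mathbf 1\{s_t\ne1\}$ is always a two-state Markov chain. If state $1$ is left
with probability $x$, the average reward is $F(x)=\bar rx/(x+p)$, which increases in $x$.
The adversary can lower $x$ by $\eta$ and no more. Hence
\begin{equation}\label{eq:lbgain}
\rho^{\pi,\sigma}=F\bigl(p+\theta\,\pi(\phi\mid1)\bigr),\qquad
\rho_\sigma=F(p+\theta),\qquad \rho_0=F(\eta+p+\theta).
\end{equation}
The vector $h(s)=\frac{\bar r}{x+p}\mathbf 1\{s\ne1\}$ satisfies
$xh(2)=F(x)=\bar r-ph(2)$. It therefore solves \eqref{eq:bellman}, with $x=p+\theta$ for
the robust type and $x=\eta+p+\theta$ for the nominal type. Thus, reading $\bar r/0$ as
$\infty$,
\begin{equation}\label{eq:lbspan}
\spn{h_\sigma}\le H,\qquad \spn{h_0}\le\min\{H,\bar r/\eta\}.
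\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph*{Step 1: Reduction to testing.}
By \eqref{eq:lbgain}, a policy with $\pi(\phi\mid1)\le1/2$ has suboptimality in
$\cM_\phi$ at least
\[
F(p+\theta)-F(p+\theta/2)=\frac{\bar rp\theta}{(2p+\theta)(4p+\theta)}
\ge\frac{10\eps}{2.1\cdot4.1}>\eps .
\]
Every policy has $\pi(\phi\mid1)\le1/2$ for some $\phi\in\{1,2\}$. So the two failure
probabilities of any learner sum to at least
$1-\|\mathbb Q_1-\mathbb Q_2\|_{\mathrm{TV}}$, where $\mathbb Q_\phi$ is the law of the
samples in $\cM_\phi$.

\paragraph*{Step 2: KL divergence.}
The instances differ in two rows, where the Bernoulli parameters $x=\eta+p$ and
$x+\theta<2/3$ are exchanged. Therefore
\[
\mathrm{KL}(\mathbb Q_1\|\mathbb Q_2)=N\theta\int_x^{x+\theta}\frac{\mathrm dt}{t(1-t)}
\le\frac{3N\theta^2}{\eta+p}=\frac{75N\eps^2}{\eta H^2+\bar rH/2}.
\]
If $N\le(\eta H^2+\bar rH/2)/(150\eps^2)$, Pinsker's inequality gives
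$\|\mathbb Q_1-\mathbb Q_2\|_{\mathrm{TV}}\le\sqrt{\mathrm{KL}/2}\le1/2$. One of the failure
probabilities is then at least $1/4$.

\paragraph*{Step 3: Parameter choices.}
The choice $(H,\eta,\bar r)=(\min\{H_0,H_\sigma\},0,1)$ handles
$N\le\min\{H_0,H_\sigma\}/(300\eps^2)$, which includes case (a). If
$\eps\le0.01\sigma H_0$, we may also choose
$(H,\eta,\bar r)=(H_\sigma,\sigma,\min\{1,\sigma H_0\})$, which handles
$N\le\sigma H_\sigma^2/(150\eps^2)$. By \eqref{eq:lbspan}, both choices give instances in
$\mathfrak M(H_0,H_\sigma,\sigma)$. Together they cover case (b), because
$(y+z)/450\le\max\{y/300,z/150\}$.\qed

\section{Proofs of the upper bounds}\label{app:upper}

\subsection{Preliminaries and the transfer lemma}

Take $C=2\cdot10^9$ and $c_{\mathrm{opt}}=10^{-5}$. Let $\tau_\star$ be the type chosen by
Algorithm~\ref{alg:informed}, and let $H=H_{\tau_\star}$. There are two cases.
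\begin{itemize}[itemsep=0pt]
\item \emph{Plain case:} $H=\min\{H_0,H_\sigma\}$, so that $H\le B$.
\item \emph{Anchored case:} $H=H_\sigma>H_0$ and $\eps<7\sigma H_0$, so that
$B=H_0+\sigma H^2$.
\end{itemize}
In both cases,
\begin{equation}\label{eq:budget}
\sigma H^2\le B,\qquad \eps H\le7B,\qquad B/K\le\xi/500 .
\end{equation}
The first bound is part of \eqref{eq:B} if $7\sigma H_0>\eps$; otherwise $H=B$ and
$\sigma H\le1$. The second uses $\eps\le1$ in the plain case and $\eps<7\sigma H$ in the
anchored case. The third restates the condition on $N$ in \eqref{eq:N}. It follows that
$3H\le K/6$ and $20H/\eps\le N$.

For the analysis, run both algorithms on the same samples. Let $\cV$ consist of $0$, $h_0$,
$h_\sigma$ and the vectors $v$ of all their candidates. Then $|\cV|\le2\log_2N+4\le N$, and
every discount factor used has $1/(1-\gamma)\le N$. An \emph{ordering} $(P,P')$ means
either $(P^0,\hP)$ or $(\hP,P^0)$. The next lemma is proved in Appendix~\ref{app:aux}.

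\begin{lemma}[Transfer of Bellman inequalities]\label{lem:transfer}
With probability at least $1-\delta$, the following holds for both orderings $(P,P')$, both
types $\tau$, all $v,w\in\cV$, and all scalars $R,b$ such that
\[
\max\{\spn v,\spn w\}\le R\le K/6,\qquad G_P^\tau v\le b,\qquad G_P^0w\le b.
\]
There are vectors $v^+$ and $v^-$ with $\spn{v^\pm-v}\le5R^2/K$ such that, at every $(s,a)$,
\[
G_{P'}^\tau v^+\ge G_P^\tau v-E(G_P^\tau v),\qquad
G_{P'}^\tau v^-\le G_P^\tau v+E(G_P^\tau v),
\]
where $E=E_{R,b,w}$ is the penalty \eqref{eq:E}.
\end{lemma}

Since $R\le K/6$, the maps $x\mapsto x\pm E(x)$ are affine and nondecreasing. They therefore
commute with averaging and with maximizing over actions.

\subsection{Proof of Theorems~\ref{thm:informed} and~\ref{thm:agnostic}}

We work on the event of Lemma~\ref{lem:transfer}.

\paragraph*{Step 1: From the empirical model to the true model.}
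For every candidate $(\pi,v)$ and every $w\in\cV$,
\begin{equation}\label{eq:valid}
\rho^{\pi,\sigma}\ge\LCB(\pi,v,w).
\end{equation}
Indeed, suppose the right side is finite. Apply Lemma~\ref{lem:transfer} with
$(P,P')=(\hP,P^0)$, $\tau=\sigma$ and the quantities in \eqref{eq:stats}. Averaging over
$\pi$ gives $\pi G_{P^0}^\sigma v^+\ge\ell-E(\ell)$, and Lemma~\ref{lem:basic}(c) gives
\eqref{eq:valid}.

\paragraph*{Step 2: From the true model to the empirical model.}
Call a candidate of type $\tau$ \emph{tuned} if
$3H_\tau/\eps\le1/(1-\gamma)\le20H_\tau/\eps$. Since $1/\lambda=1/(1-\gamma)-1$, this
implies $\eps/20\le\lambda H_\tau\le\eps/2$. Let $\tau=\tau_\star$; in the anchored case we
also allow $\tau=0$. Then $H_\tau\le H$, so the grid of Algorithm~\ref{alg:agnostic}
contains a tuned candidate of type $\tau$. We claim that each tuned candidate $(\pi,v)$ of
this type satisfies
\begin{equation}\label{eq:tuned}
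|\lambda v-\rho_\tau|\le\eps/2+8\xi,\qquad \spn v\le3H_\tau .
\end{equation}

Apply Lemma~\ref{lem:transfer} to the vector $h_\tau$, with $(P,P')=(P^0,\hP)$ and
$R=H_\tau$. If $H_\tau=\min\{H_0,H_\sigma\}$, use $(w,b)=(0,1)$. The bracket in
\eqref{eq:E} at $x=\rho_\tau$ is then at most $H_\tau+\sigma H_\tau^2$. Otherwise we are in
the anchored case with $\tau=\sigma$, and we use $(w,b)=(h_0,\rho_0)$. By
Lemma~\ref{lem:basic}(d), the bracket is then at most $\sigma H_0H+H_0+\sigma H^2$. Both
bounds are at most $2B$, so $E(\rho_\tau)\le6\xi$. By \eqref{eq:bellman}, the resulting
vectors $h^\pm$ satisfy
\[
\max_a\hG^\tau h^+\ge\rho_\tau-6\xi,\qquad
\max_a\hG^\tau h^-\le\rho_\tau+6\xi,\qquad
\lambda\spn{h^\pm}\le\lambda H_\tau+\xi .
\]
The last bound uses $5\lambda H_\tau^2/K\le5\eps H/(2K)\le\xi$, which follows from
\eqref{eq:budget}.

Let $s$ minimize $v-h^+$, so that $v-v(s)\ge h^+-h^+(s)$. By monotonicity,
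$\hG^\tau v(s,\cdot)\ge\hG^\tau h^+(s,\cdot)$. Then \eqref{eq:candidate} and $\eopt\le\xi$
give $\lambda v(s)\ge\rho_\tau-7\xi$, and hence
\[
\lambda v\ge\lambda v(s)-\lambda\spn{h^+}\ge\rho_\tau-\lambda H_\tau-8\xi .
\]
At a maximizer $s$ of $v-h^-$, the same reasoning gives $\lambda v(s)\le\rho_\tau+6\xi$ and
$\lambda v\le\rho_\tau+\lambda H_\tau+8\xi$. This proves the first part of
\eqref{eq:tuned}. It also gives $\spn v\le2H_\tau+16\xi/\lambda\le3H_\tau$.

\paragraph*{Step 3: A tuned candidate has a large lower-confidence bound.}
Let $(\pi,v)$ be a tuned candidate of type $\tau_\star$. In the plain case take $w=0$. In
the anchored case let $w$ be the vector of a tuned nominal candidate from the grid. We
bound the quantities in \eqref{eq:stats} using \eqref{eq:candidate} and \eqref{eq:tuned}.

First, $R\le3H\le K/6$. Next, $\pi\hG^\sigma v=\lambda v$ if $\tau_\star=\sigma$. If
$\tau_\star=0$, Lemma~\ref{lem:basic}(a) gives
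$\pi\hG^\sigma v\ge\lambda v-3\sigma H_0\ge\lambda v-3\eps/7$. Since
$\rho_0\ge\rho_\sigma$, either way
\begin{equation}\label{eq:ell}
\ell\ge\rho_\sigma-\tfrac{13}{14}\eps-8\xi\ge\rho_\sigma-\eps+6\xi .
\end{equation}
Finally, $\hG^\sigma v\le\hG^{\tau_\star}v\le\rho_0+\eps$.
\begin{itemize}[itemsep=0pt]
\item In the plain case $\hG^0w=r\le1$, so $b\le2$ and $b-\ell\le3$. The bracket in
\eqref{eq:E} at $x=\ell$ is at most $9H+9\sigma H^2\le18B$.
\item In the anchored case $\hG^0w\le\rho_0+\eps$ and $\spn w\le3H_0$. So
$b\le\rho_0+\eps\le2$ and $b-\ell\le\sigma H_0+2\eps\le15\sigma H$. The bracket is at most
$45\sigma H^2+6H_0+9\sigma H^2\le54B$.
\end{itemize}
By \eqref{eq:budget}, $E(\ell)\le6\xi$ in both cases. With \eqref{eq:ell}, this gives
$\LCB(\pi,v,w)\ge\rho_\sigma-\eps$.

\paragraph*{Step 4: Conclusion.}
The candidate of Algorithm~\ref{alg:informed} is tuned and has type $\tau_\star$. So Step~3
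and \eqref{eq:valid} prove Theorem~\ref{thm:informed}. The grid also contains such a
candidate, so the maximum in Algorithm~\ref{alg:agnostic} is at least $\rho_\sigma-\eps$.
Applying \eqref{eq:valid} to the maximizer proves Theorem~\ref{thm:agnostic}.\qed

\subsection{Proofs of auxiliary lemmas}\label{app:aux}

Let $\psi(x)=K(e^{x/K}-1)$. On $(-\infty,K]$, this function is $e$-Lipschitz and satisfies
\begin{equation}\label{eq:psi}
0\le\psi(x)-x\le x^2/K .
\end{equation}
The \emph{test functions} of a set of vectors are the vectors $g-g(x)$ and $[g-g(x)]_+$,
where $x\in\cS$ and $g$ is a difference of two members of the set. The next lemma is the
only probabilistic step in the upper bounds.

\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-\delta$, for both orderings $(P,P')$, every $(s,a)$, and every
test function $f\le K/2$ of $\cV$,
\begin{equation}\label{eq:conc}
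P_{s,a}f\le P'_{s,a}\psi(f)+\xi .
\end{equation}
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:transfer}}

We work on the event of Lemma~\ref{lem:conc}.

\paragraph*{Step 1: The change of variable.}
Let $g$ be a difference of two members of $\cV$, with $L=\spn g\le K/2$. We claim that for
each choice of the sign $\pm$ there is a vector $\widetilde g$ with
\begin{equation}\label{eq:bend}
\spn{\widetilde g-g}\le\frac{L^2}K,\qquad
d_{P'}\widetilde g\ge d_Pg-\frac{2L}K[d_Pg]_\pm-2\xi .
\end{equation}
Take $\widetilde g=\psi(g-m)$, with $m=\max g$ for the sign $+$ and $m=\min g$ for the sign
$-$. The span bound follows from \eqref{eq:psi}. Fix $(s,a)$ and put
$\kappa=e^{(g(s)-m)/K}$. Then $\widetilde g-\widetilde g(s)=\kappa\,\psi(g-g(s))$, so
\eqref{eq:conc} gives
\[
d_{P'}\widetilde g(s,a)=\kappa\,P'_{s,a}\psi\bigl(g-g(s)\bigr)
\ge\kappa\bigl(d_Pg(s,a)-\xi\bigr).
\]
We have $1-L/K\le\kappa\le1$ for the sign $+$, and $1\le\kappa\le1+2L/K\le2$ for the sign
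$-$. This proves \eqref{eq:bend}.

\paragraph*{Step 2: The drift.}
Write $v=u+w$, so that $\spn u\le2R$. Evaluating $G_P^0w\le b$ at a minimizer of $w$ shows
that $b\ge0$. Since $d_Pw=G_P^0w-r$ and $d_Pu=G_P^0v-G_P^0w\ge G_P^\tau v-b$, we get
\[
[d_Pw]_+\le b,\qquad [d_Pu]_-\le b-G_P^\tau v .
\]
Apply \eqref{eq:bend} to $w$ with the sign $+$ and to $u$ with the sign $-$, and let $v^+$
be the sum of the two resulting vectors. Apply it to $-w$ with the sign $-$ and to $-u$
with the sign $+$, and let $-v^-$ be the sum. Then $\spn{v^\pm-v}\le5R^2/K$ and
\begin{equation}\label{eq:drift}
\pm\bigl(d_Pv-d_{P'}v^\pm\bigr)\le\frac{4R}K\bigl(b-G_P^\tau v\bigr)+\frac{2b\spn w}K+4\xi .
\end{equation}
This proves the lemma for $\tau=0$.

\paragraph*{Step 3: The robustness penalty.}
Each test function $f=[v-v(x)]_+$ takes values in $[0,R]$. So \eqref{eq:psi} and
\eqref{eq:conc} give $P_{s,a}f\le(1+R/K)P'_{s,a}f+\xi$. By parts (b) and (a) of
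Lemma~\ref{lem:basic},
\[
D_Pv\le(1+R/K)D_{P'}v+\xi\le D_{P'}v+\sigma R^2/K+\xi .
\]
The same holds with $P$ and $P'$ exchanged. Lemma~\ref{lem:basic}(a) also gives
$|D_{P'}v^\pm-D_{P'}v|\le5\sigma R^2/K$. Hence $|D_{P'}v^\pm-D_Pv|\le6\sigma R^2/K+\xi$.
Together with \eqref{eq:drift}, this proves the lemma for $\tau=\sigma$.\qed

\subsubsection{Proof of Lemma~\ref{lem:conc}}

\paragraph*{Step 1: A fixed function.}
Let $p=P^0_{s,a}$ and $\widehat p=\hP_{s,a}$. For any nonrandom vector $g$,
\[
\mathbb E\,e^{N\widehat pg/K}=\bigl(1+p\psi(g)/K\bigr)^N\le e^{Np\psi(g)/K}.
\]
Since $6K\iota/N\le\xi/4$, Markov's inequality gives $\widehat pg\le p\psi(g)+\xi/4$ with
probability at least $1-e^{-6\iota}$. Given a nonrandom $f\le K$, use this with $g=f$ and
with $g=K\log(1-f/(2K))$. The second choice has $\psi(g)=-f/2$ and $-2g\le\psi(f)$. So with
probability at least $1-2e^{-6\iota}$,
\begin{equation}\label{eq:fixed}
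\widehat pf\le p\psi(f)+\xi/2\qquad\text{and}\qquad pf\le\widehat p\,\psi(f)+\xi/2 .
\end{equation}
To check $-2g\le\psi(f)$, note that $e^x(1-x/2)$ increases on $(-\infty,1]$ and equals $1$
at $0$. The derivative of $e^x-1+2\log(1-x/2)$ thus has the sign of $x$ on this interval,
so that function is nonnegative there.

\paragraph*{Step 2: Leaving out one state.}
Fix a state $s$ and a candidate $(\pi,v)$ of type $\tau$ and discount $\gamma$. The vector
$v$ is within $\eopt$ in sup norm of $v^\star=\gamma\hV^\star\in[0,N]^{\cS}$. By
\eqref{eq:discounted}, $v^\star$ is the fixed point of the $\gamma$-contraction
$y\mapsto\gamma(y+\max_a\hG^\tau y)$. Replace coordinate $s$ of this map by a constant $t$.
The new map is again a $\gamma$-contraction, and its fixed point $v^t$ does not depend on
the samples drawn at $s$. Comparing the two fixed-point equations gives
\[
\|v^t-v^\star\|_\infty\le\max\bigl\{|t-v^\star(s)|,\ \gamma\|v^t-v^\star\|_\infty\bigr\},
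\qquad\text{so}\qquad \|v^t-v^\star\|_\infty\le|t-v^\star(s)|.
\]
Let $\cV_s$ consist of $0$, $h_0$, $h_\sigma$ and the vectors $v^t$ for all candidates and
all $t\in\{1/N,2/N,\dots,N\}$. This set has at most $N^3$ members and is independent of the
samples drawn at $s$. Every member of $\cV$ is within
$\zeta=\eopt+1/N\le2\cdot10^{-5}\eps$ of a member of $\cV_s$.

\paragraph*{Step 3: Union bound.}
The set $\cV_s$ has at most $2SN^6$ test functions. For each $(s,a)$, condition on the
samples drawn at the other states and apply \eqref{eq:fixed} to every test function of
$\cV_s$ that is at most $K$. The total failure probability is at most
$4S^2AN^6e^{-6\iota}\le\delta$.

Now let $f\le K/2$ be a test function of $\cV$. It is within $4\zeta$ of a test function
$f'$ of $\cV_s$, and $f'\le K/2+4\zeta\le K$. Passing from $f'$ to $f$ in \eqref{eq:fixed}
costs at most $4(1+e)\zeta\le\xi/2$. This proves \eqref{eq:conc}.\qed

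\end{document}
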